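# Combining Arbitrary Regression Procedures to Learn Sums, Mixtures and Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function may be built from parts, each of which some available procedure would estimate well if that part were observed separately. From any countable list of procedures, used only as black boxes, we construct one procedure that estimates sums, mixtures and compositions of such parts, although the parts are never observed. Its squared $L_2$ risk is bounded explicitly by the learning curves of the listed procedures. No function class, entropy bound, stability property or knowledge of the design is required.

If the parts can be learned under every design at nonparametric polynomial rates faster than $n^{-1/2}$, the rates add, and the approximation error enters with constant one. If a procedure learns a set of functions at a polynomial rate slower than $n^{-1/2}$, the whole convex hull of that set is learned at the same rate. For averages of parts we obtain matching upper and lower bounds, for every regular learning curve. We also show that exponentially many calls to the procedures can be necessary.

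**Keywords:** Adaptive estimation, aggregation, composite functions, dimensionality reduction principle, learning curve.

**1. Introduction.** Yang (2000) proved that any countable collection of regression procedures can be merged into one whose squared $L_2$ risk is nearly that of the best member. One motivation was high-dimensional regression, where additive models, neural nets and other parsimonious descriptions compete. Later work extended the target to the best convex, linear or sparse combination of the fitted estimates (Juditsky and Nemirovski (2000), Tsybakov (2003), Wang et al (2014), Peng (2026)).

These results leave out a natural case. The regression function may be an additive function *plus* a neural net, or a smooth function *of* the two. Each procedure then suits one part of the function, and none need suit the data, so combining the fits may achieve nothing. Backfitting addresses this in practice, and the dimensionality reduction principle of Stone (1985) suggests that the whole should be no harder than its parts. We ask whether this holds at Yang's level of generality, where nothing is assumed about a procedure except its risk.

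It does. Let $r_i(l)$ be the risk that some listed procedure would have for a function $v_i$, given $l$ direct noisy observations of it. Apart from description costs and a truncation term, we estimate $\sum_i\lambda_iv_i$ with risk of order

$$\sum_i\sum_{l\ge1}\min\Big\{\frac1n,\ \frac{|\lambda_i|}{\sqrt{nl}}\Big\}\,r_i(l-1).$$

The estimator does not know the parts, their number, their weights or which procedure suits each. The weighting of the learning curve is optimal for $l\le n$. A companion theorem treats compositions of any depth.

The closest earlier results concern explicitly described classes.

- Baraud and Birgé (2014) treat composite functions through approximating linear spaces, and Schmidt-Hieber (2020) treats compositions of Hölder functions.
- Carl, Kyrezi and Pajor (1999) and Gao (2001) determine the entropy of convex hulls.
- Rakhlin, Sridharan and Tsybakov (2017) obtain oracle inequalities with constant one from empirical entropy, with a threshold at the rate $n^{-1/2}$.

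We recover their exponents from learning curves alone. This is not just a change of description. When the design is unknown, entropy bounds at the true design do not even imply learnability (Dudley et al (1994)). Also, for $s$ parts of rate $n^{-a}$, adding metric entropies gives $s^{2-a}n^{-a}$, whereas we get $sn^{-a}$ for $a>1/2$.

Our method turns a procedure into a prior by feeding it responses simulated from its own predictions. Several ingredients are borrowed. The identity between cumulative risk and Kullback-Leibler (K-L) divergence is used by Barron (1987) and Yang (2000). Learners are run on invented labels by Ben-David, Pál and Shalev-Shwartz (2009) and Hopkins et al (2022), and on self-generated data by Fong, Holmes and Walker (2023). We remove bias by the random truncation of McLeish (2011) and Rhee and Glynn (2015), and thin small terms by Maurey's sampling argument (see Barron (1993)).

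Section 2 fixes notation. Section 3 gives the construction and the main bound, and Section 4 its optimality. An example is in Section 5 and compositions are in Section 6. Section 7 is a discussion, and Section 8 contains the proofs.

**2. Some setups.** We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, with

$$Y_i=u(X_i)+\varepsilon_i .$$

The design distribution $P$, on a standard Borel space $\mathcal X$, is unknown. We assume $|u|\le A$ with $A$ known, and $E(e^{t\varepsilon_i}\mid X_i)\le e^{t^2/2}$ for all real $t$. After rescaling, this covers normal errors with an unknown variance function having a known upper bound. We write $\|\cdot\|$ for the $L_2(P)$ norm and $D(\cdot\|\cdot)$ for K-L divergence. Put $m=\lfloor n/2\rfloor$ and $B=32A^2+4$.

A procedure $\delta$ assigns a real function, in a jointly measurable way, to every sample of size $l\ge0$. Let $R(v,P';l;\delta)$ be its squared $L_2(P')$ risk given $l$ observations with design $P'$, regression function $v$ and standard normal errors. We are given procedures $\delta_1,\delta_2,\dots$ and positive weights $\pi_j$ with sum one. Until Section 6 they all act on $\mathcal X$.

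A *component* is a triple $(v,\delta_j,r)$. Here $v$ is a measurable function with $|v|\le A$, and $r(0)\ge r(1)\ge\cdots$ is a finite sequence of bounds, one for each sample size, called the *curve*. Each component is assigned one of two types.

- *Type I:* $R(v,P;l;\delta_j)\le r(l)$ for all $l$, at the actual design $P$. We then put $L=m$.
- *Type II:* $R(v,P';l;\delta_j)\le r(l)$ for all $l$ and all designs $P'$. We then put $L=\infty$.

Curves refer to hypothetical experiments. No data on $v$ are available.

**3. Risk bounds for sums and mixtures.**

**3.1. A recipe.** To estimate $u(x)$, let $P_*$ be the empirical distribution of $X_{m+1},\dots,X_n,x$.

A *run* of a procedure on design points $X'_1,X'_2,\dots$ is the following simulation. Let $f_0$ be the output of the procedure on the empty sample. For $l\ge1$, draw

$$Y'_l\sim N\big(f_{l-1}(X'_l),1\big),$$

and let $f_l$ be its output on $(X'_1,Y'_1),\dots,(X'_l,Y'_l)$. A run of type I uses $X'_l=X_l$ for $l\le L=m$. A run of type II draws the $X'_l$ independently from $P_*$ and has $L=\infty$. No real response is used.

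We define a prior $\Pi$ on the outcomes of such simulations. Draw a number of terms $s\ge0$ with probability $2^{-s-1}$. Generate the terms independently, as follows.

1. Choose a type with probability $1/2$, a procedure $\delta_j$ with probability $\pi_j$, and an integer $k\ne0$ with probability $1/(2|k|(|k|+1))$.
2. Draw an integer length $0\le T\le L$ with $\Pr(T\ge l)=p_l=\min\{1,|k|/\sqrt l\}$ for $1\le l\le L$. It is almost surely finite.
3. Perform $T$ steps of a run. The term is $kG/\sqrt n$, where
$$G=f_0+\sum_{l=1}^{T}\frac{f_l-f_{l-1}}{p_l}.\tag{1}$$

Let $F$ be the sum of the terms, clipped to $[-A,A]$. With $\beta=2/B$, define probability measures $w_t$ and the estimator by

$$dw_t\propto\exp\Big(-\beta\sum_{i=m+1}^{t}(Y_i-F(X_i))^2\Big)d\Pi,\qquad \hat u_n(x)=\frac1{n-m+1}\sum_{t=m}^{n}\int F(x)\,dw_t .\tag{2}$$

**3.2. Risk bound.** Put

$$\kappa_l(\lambda)=\min\Big\{\frac1n,\frac{|\lambda|}{\sqrt{nl}}\Big\}.$$

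THEOREM 1: *For any components $(v_i,\delta_{j_i},r_i)$ and real numbers $\lambda_i$, $1\le i\le s$,*

$$E\|u-\hat u_n\|^2\le\Big(\Big\|u-\sum_i\lambda_iv_i\Big\|+2b\Big)^2+6B\Big\{\frac1n+\sum_i\Big[\sum_{l=1}^{L_i}\kappa_l(\lambda_i)r_i(l-1)+\kappa_1(\lambda_i)\log\frac{2+|\lambda_i|\sqrt n}{\pi_{j_i}}\Big]\Big\},$$

*where $b=\sum|\lambda_i|\sqrt{r_i(m)}$, summed over the components of type I only.*

REMARKS:

1. No independence, orthogonality or identifiability of the parts is assumed.

2. If $P$ is known, runs of type II can sample from $P$. The same proof then allows $L_i=\infty$ and $b=0$ with curves that are valid only at $P$.

3. In general $b$ cannot be dropped. Let $u$ be a random sign pattern on $M\gg n$ equally likely points, let $v=\epsilon u$, and use the procedure that returns zero. Then $r\equiv\epsilon^2$ and $\|u-v\|^2=(1-\epsilon)^2$, while every estimator has average risk at least $1-n/M$.

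Taking all $\lambda_i=1$ and comparing sums with integrals gives the first consequence. Here and below, $C_A$ depends only on $A$.

COROLLARY 1: *If the components are of type II with $r_i(l)=c_i(l+1)^{-a_i}$ and $1/2<a_i<1$, then*

$$E\|u-\hat u_n\|^2\le\Big\|u-\sum_iv_i\Big\|^2+C_A\sum_i\Big\{\frac{c_i\,n^{-a_i}}{(1-a_i)(2a_i-1)}+\frac{\log(n/\pi_{j_i})}{n}\Big\}.$$

Thus the squared errors add, even if the errors of all the procedures point in the same direction. This fails for exponents $a<1/2$. The sum of $s$ unit Hölder balls is a ball of radius $s$, whose minimax risk is of order $s^{2-2a}n^{-a}$ for large $n$.

For mixtures, define

$$\Psi_n(s,r)=\sum_{l=1}^n\min\Big\{\frac sn,\frac1{\sqrt{nl}}\Big\}r(l-1).$$

COROLLARY 2: *Suppose that $\sum_{i\le s}|\lambda_i|\le1$, the components are of type I with a common curve $r$, and all $\pi_{j_i}\ge\pi_0$. Then*

$$E\|u-\hat u_n\|^2\le2\Big\|u-\sum_i\lambda_iv_i\Big\|^2+C_A\Big\{\Psi_n(s,r)+\min\Big(\frac sn\log\frac{3n}{\pi_0},\ \frac1{\sqrt n}\log\frac3{\pi_0}\Big)\Big\}.$$

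PROOF: We have $\sum_i\kappa_l(\lambda_i)\le\min\{s/n,1/\sqrt{nl}\}$ and $b^2\le r(m)\le3\Psi_n(s,r)$. For the last term use $\min(1,t)\log(2+t)\le t\log3$ for $t\ge0$. ∎

The remainder stays bounded as $s\to\infty$. Let $V$ be the set of all functions bounded by $A$ that a listed procedure learns with curve $c(l+1)^{-a}$ at the actual design. Uniformly over the closed convex hull of $V\cup(-V)$, the risk is then at most of order

$$n^{-a}\ \ (a<1/2),\qquad n^{-1/2}\log n\ \ (a=1/2),\qquad n^{-1/2}\ \ (a>1/2).$$

**3.3. A computational consideration.** The integrals in (2) are not practical to compute, and no efficient black-box method has the same guarantee. A *call* submits any finite sample to a procedure and receives the fitted function.

THEOREM 2: *Let $A=4$ and let $H\ge11\log n$ be an integer. There is a finite family of problems, each consisting of a regression function and two procedures, with a common design and standard normal errors, such that:*

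*(i) the estimator (2), with equal weights on the two procedures, has risk at most $CH/n$ in every problem, for a universal constant $C$;*

*(ii) every method, possibly randomized, that accesses the procedures through at most $e^{H/8}/4$ adaptive calls has risk at least $3/8$ in some problem.*

With $H$ of order $n^{1-a}$, the rate $n^{-a}$ is attainable. Yet stacking, backfitting and boosting with polynomially many calls have worst-case risk bounded away from zero.

**4. Optimality with respect to function classes.** Call a curve *regular* if $r(0)=1$, $r(l)\to0$, $r(l)\ge1/(l+1)$, and $r(l)\le\Gamma r(2l+1)$ for all $l$ and some constant $\Gamma$. Up to constant factors, this includes the usual parametric and nonparametric rates.

THEOREM 3: *Let $A=4$ and $s\in\{2,4,8,\dots\}$.*

*(i) For any procedures $\delta_1,\dots,\delta_s$ there is an estimator, not depending on $P$ or $r$, with the following property. If $u=s^{-1}\sum_iv_i$, where each $(v_i,\delta_i,r)$ is of type I and $r(0)\ge1$, then its risk is at most $C\Psi_n(s,r)$.*

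*(ii) Let $r$ be regular, $P$ uniform on $[0,1]$ and the errors standard normal. For each $n$ there are classes $V_1,\dots,V_s$ bounded by $4$ and procedures $\delta_i$ such that $R(v,P;l;\delta_i)\le C_\Gamma r(l)$ for all $v\in V_i$ and $l\ge0$, while*

$$\inf_{\hat u}\ \sup_{u\in(V_1+\cdots+V_s)/s}E\|u-\hat u\|^2\ge c\,\Psi_n(s,r).$$

*Here $c,C>0$ are universal and $C_\Gamma$ depends only on $\Gamma$.*

So $\Psi_n$ is the exact order of the worst-case cost of not seeing the parts. For $s=2$ it is of order $n^{-1}\sum_{l<n}r(l)$. In particular, two classes that are each learnable at rate $1/n$ can have a sum with minimax risk of order $(\log n)/n$. For $s\ge\sqrt n$ it equals $n^{-1/2}\sum_{l\le n}r(l-1)/\sqrt l$.

**5. An illustration.** Let $\mathcal X=[0,1]^d$ and $A\ge1$. Yang (2000) obtains an estimator that does well when $u$ has low-order interactions *or* a neural net representation. We consider sums of the two.

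For each set of $q$ coordinates and each rational $\alpha>0$, list a procedure with type II curve $c(l+1)^{-2\alpha/(2\alpha+q)}$ on the unit Hölder ball in those coordinates. Mixing over a sup-norm net provides one (cf. Yang and Barron (1999)). Give it weight at least $c_{\alpha,q}d^{-q}$.

Also list, with weight $1/2$, a procedure for the indicator of a *single* half-space. By Sauer's lemma, mixing over the patterns that half-spaces induce on the design has risk $O((d/l)\log(e+l/d))$. Hence $c\min\{1,(d/(l+1))^{3/4}\}$ is a type II curve for it.

Let $g=g_0+g_1+\cdots+g_s$ with $s\ge1$. Here each of $g_1,\dots,g_s$ lies in one of these Hölder balls, with $\alpha>q/2$, and $g_0$ is a net of any number of step units whose absolute coefficients sum to at most $W$. Under every design, Theorem 1 gives

$$E\|u-\hat u_n\|^2\le\|u-g\|^2+C_{A,\alpha,q}\Big\{s\,n^{-2\alpha/(2\alpha+q)}+\frac{s\log(dn)}{n}+W\sqrt{\frac dn}\Big\}.$$

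The list contains no procedure designed for additive models or for neural nets. If we add one that has no known theory, any function that it happens to learn well may be added to $g$, at the cost determined by its curve.

**6. Risk bounds for compositions.** Now allow each listed procedure to act either on $\mathcal X$ or on a cube $[-A,A]^q$. A *network* is a sequence of nodes $1,\dots,s$. Node $i$ carries a component $(v_i,\delta_{j_i},r_i)$ and computes a function $h_i$ on $\mathcal X$.

- At an *input node*, $v_i$ is defined on $\mathcal X$ and $h_i=v_i$. It has $q_i=0$ parents and may be of either type.
- An *inner node* has an ordered list of $q_i\ge1$ earlier nodes as parents, and $h_i$ is $v_i$ applied to their outputs. It is of type II, and $|v_i(z)-v_i(z')|\le\ell_i\sum_k|z_k-z'_k|^{\gamma_i}$ for some $\ell_i$ and $0<\gamma_i\le1$.

We define a second prior $\Pi'$. Draw $s\ge1$ with probability $2^{-s}$. For node $i$ draw a procedure and a type as before, a length $T\ge0$ with probability $1/((T+1)(T+2))$, and the required number of parents independently and uniformly from $\{1,\dots,i\}$. Put $F=0$ if some node is its own parent, some inner node has type I, or some node of type I has $T>m$.

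Otherwise construct $F_1,\dots,F_s$ in order. An input node performs $T$ steps of a run, and $F_i$ is $f_T$ clipped to $[-A,A]$. An inner node draws points from $P_*$, maps them through the functions $F_a$ of its parents, and performs $T$ steps of a run on the images. Then $F_i$ is the clipped $f_T$ composed with those $F_a$. Finally put $F=F_s$.

THEOREM 4: *Take any network and any integers $T_i\ge0$, with $T_i\le m$ at nodes of type I. Define recursively $e_i=\sqrt{r_i(T_i)}+\ell_i\sum_ae_a^{\gamma_i}$, where $a$ runs over the parents of $i$. The estimator (2) with prior $\Pi'$ satisfies*

$$E\|u-\hat u_n\|^2\le\big(\|u-h_s\|+e_s\big)^2+\frac Bn\sum_{i=1}^s\Big\{\frac12\sum_{l<T_i}r_i(l)+\log\frac{4(T_i+2)^2\,i^{q_i}}{\pi_{j_i}}\Big\}.$$

REMARKS:

1. If $u$ is computed by a fixed Lipschitz network, the choice $T_i=m$ gives risk of order $n^{-1}\sum_i\sum_{l<n}r_i(l)+n^{-1}\log n$. For nonparametric polynomial curves this is the rate of the hardest node, which is Stone's principle for arbitrary procedures.

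2. The prior $(\Pi+\Pi')/2$ gives Theorems 1 and 4 together, at an extra cost $B(\log2)/n$. Here a term of $\Pi$ is set to zero if its procedure does not act on $\mathcal X$. The estimator of Section 3 can itself be listed, so nodes may be sums or mixtures.

3. At inner nodes, a curve valid only at the true distribution of the parents would not suffice. The binary digits of a constant parent could encode an arbitrary Lipschitz function of the other parents, and a procedure could read that function from one observation.

**7. Discussion.** Learning curves can take the place of approximation theory and entropy in building estimators for structured functions. A list of procedures gives access to the functions that can be assembled from what its members learn, at a cost that can be read from their curves.

The results have three limits. The construction is a statement about information, and Theorem 2 shows that an efficient version needs assumptions on the procedures. Theorem 3 concerns the worst case over procedures with a given curve, and particular classes can be easier. We do not claim that the dependence on network size in Theorem 4 is optimal.

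**8. Proofs of the results.** Let $(X_{n+1},Y_{n+1})$ be a new observation, take $x=X_{n+1}$ in the recipe, and put $\mathbf X=(X_1,\dots,X_{n+1})$. Write $\|\cdot\|_*$ for the $L_2(P_*)$ norm, and $|||G|||^2=E\|G\|_*^2$ for a random function $G$. For a fixed function, $|||g|||=\|g\|$.

A run is *fed with $v$* if its responses are drawn from $N(v(X'_l),1)$ instead of $N(f_{l-1}(X'_l),1)$. The proofs use two lemmas, given at the end of this section.

PROOF OF THEOREM 1: We may assume that all $\lambda_i\ne0$ and that the bound is finite. Put

$$\Sigma_i=\sum_{l=1}^{L_i}\kappa_l(\lambda_i)r_i(l-1),\qquad \Lambda_i=\kappa_1(\lambda_i)\log\frac{2+|\lambda_i|\sqrt n}{\pi_{j_i}},$$

and let $r_i(L_i)=0$ if $L_i=\infty$. Independently round each $\lambda_i\sqrt n$ to an adjacent integer $K_i$ with $EK_i=\lambda_i\sqrt n$. Then

$$\Pr(K_i\ne0)=n\kappa_1(\lambda_i),\qquad \operatorname{Var}K_i\le n\kappa_1(\lambda_i),\qquad E\kappa_l(K_i/\sqrt n)\le\kappa_l(\lambda_i).\tag{3}$$

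The last inequality holds because $E|K_i|=|\lambda_i|\sqrt n$ and $\kappa_l$ is concave in $|\lambda|$.

Given $\mathbf X$, define a distribution $Q$ on simulation outcomes. There is one term for each $i$ with $K_i\ne0$, listed in increasing order of $i$. It has the integer $K_i$ and the type and procedure of component $i$, and its run is fed with $v_i$. Call the term $S_i=K_iG_i/\sqrt n$, and put $S_i=0$ if $K_i=0$.

*The divergence.* The prior probability of this list of types, procedures and integers is

$$\frac12\prod_{i:K_i\ne0}\frac{\pi_{j_i}}{8|K_i|(|K_i|+1)},$$

and $8|K_i|(|K_i|+1)\le(2+|\lambda_i|\sqrt n)^5$. Convexity of the divergence, the chain rule, Lemma 2(a) and (3) give

$$ED(Q\|\Pi)\le\log2+5n\sum_i\Lambda_i+\frac n2\sum_i\Sigma_i.\tag{4}$$

*The error.* Write

$$S_i-\lambda_iv_i=\frac{K_i}{\sqrt n}(G_i-v_i)+\Big(\frac{K_i}{\sqrt n}-\lambda_i\Big)v_i .$$

By (3), $EK_i^2/n\le\lambda_i^2+\kappa_1(\lambda_i)$. Also $\kappa_1(\lambda_i)r_i(L_i)\le\Sigma_i$. So Lemma 2(c) and (3) yield

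$$|||S_i-\lambda_iv_i|||^2\le2\lambda_i^2r_i(L_i)+10\Sigma_i+2A^2\kappa_1(\lambda_i).$$

Given $\mathbf X$, the $S_i$ are independent with means $\lambda_i\bar v_i$, where $\bar v_i$ is as in Lemma 2(b). Hence

$$\Big|\Big|\Big|\sum_iS_i-u\Big|\Big|\Big|^2\le\Big|\Big|\Big|\sum_i\lambda_i\bar v_i-u\Big|\Big|\Big|^2+\sum_i|||S_i-\lambda_iv_i|||^2 .$$

Put $\Delta=\|u-\sum_i\lambda_iv_i\|$. By Lemma 2(b), the first term on the right is at most $(\Delta+b)^2$. Since $\sum_i\lambda_i^2r_i(L_i)\le b^2$ and $(\Delta+b)^2+2b^2\le(\Delta+2b)^2$,

$$\Big|\Big|\Big|\sum_iS_i-u\Big|\Big|\Big|^2\le(\Delta+2b)^2+10\sum_i\Sigma_i+2A^2\sum_i\kappa_1(\lambda_i).\tag{5}$$

Clipping does not increase the distance to $u$. Insert (4) and (5) into Lemma 1, and use $10+B/2\le6B$ and $2A^2\kappa_1(\lambda_i)\le B\Lambda_i$. ∎

PROOF OF THEOREM 2: Let $P$ be uniform on $M=2nH^2$ points. The problems are indexed by $u,w\in\{-1,1\}^M$. Put $v_\pm=u\pm3w$. Then $u=(v_++v_-)/2$ and $2\le|v_\pm|\le4$, and $v_\pm$ has the sign of $\pm w$.

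The procedure $\delta_\pm$ keeps the first observation at each distinct design point. It returns $v_\pm$ if at least $H$ observations are kept and at least three quarters of their responses have the sign of $\pm w$. Otherwise it returns zero.

(i) Suppose $\delta_\pm$ receives $l\ge H$ observations from $v_\pm$. Fewer than $H$ are kept with probability at most $H^2/M$. Given the design, the signs are independently correct with probability above $0.97$. By Hoeffding's inequality, zero is returned with probability at most $H^2/M+e^{-H/11}\le2/n$. So we may take $r(l)=16$ for $l<H$ and $r(l)=32/n$ for $l\ge H$. Now apply Corollary 2.

(ii) Draw $u$ and $w$ independently and uniformly. Consider the execution of the method in which every call is answered by zero. Its queries are independent of $w$. By Hoeffding's inequality, each would have received a nonzero answer with probability at most $e^{-H/8}$. So, conditionally on everything except $w$, the real execution coincides with this one with probability at least $3/4$.

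The output of the execution with zero answers is independent of the values of $u$ at unobserved points, given the data. Its expected loss is therefore at least $1-n/M\ge1/2$. The average risk of the method is at least $3/8$. ∎

PROOF OF THEOREM 3: (i) The weights $\lambda_i=1/s$ and the procedures are known. So let the prior draw $(K_1,\dots,K_s)$ by the rounding used in the proof of Theorem 1, and generate term $i$ by a type I run of $\delta_i$. The integers then have the same law under $Q$ and under the prior, and only the last term of (4) remains.

In (5) we have $\Delta=0$ and $b^2=r(m)\le3\Psi_n(s,r)$. Both $\sum_i\Sigma_i$ and $\sum_i\kappa_1(1/s)$ are at most $\Psi_n(s,r)$, the latter because $r(0)\ge1$. Lemma 1 finishes the proof of (i).

(ii) *Representing the curve.* Put $\rho_k=r(2^k-1)$, so that $2^{-k}\le\rho_k\le\Gamma\rho_{k+1}$. For each $k\ge0$ take $\lceil2^k(\rho_k-\rho_{k+1})\rceil$ intervals of length $2^{-k}/3$. Their total length is $z_k/3$, where

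$$\rho_k-\rho_{k+1}\le z_k\le\rho_k-\rho_{k+1}+2^{-k}.$$

Since $\sum_kz_k\le3$, all the intervals can be placed disjointly in $[0,1]$. Index them by $I$, with lengths $\mu_I$, and put

$$\tilde r(l)=\sum_I\mu_Ie^{-l\mu_I/2}=\frac13\sum_kz_k\exp(-l2^{-k}/6).$$

Let $2^h-1\le l<2^{h+1}-1$, so that $r(l)\le\rho_h\le\Gamma r(l)$. For $k\ge h$ the exponential is at least $e^{-1/3}$, and $\rho_h\le\sum_{k\ge h}z_k\le3\rho_h$. For $k<h$ we have $z_k\le2\Gamma^{h-k}\rho_h$ and $l2^{-k}\ge2^{h-k}-1$. It follows that

$$r(l)/5\le\tilde r(l)\le C'_\Gamma\,r(l).\tag{6}$$

*The classes.* Put $\eta_I=\min\{1,(n\mu_I)^{-1/2}\}$. Let $t_I$ be the largest power of two not exceeding $\min\{s/2,1/\eta_I\}$. Choose orthogonal functions $\phi_{I,1},\dots,\phi_{I,t_I}$ with values $\pm1$ on $I$ and zero elsewhere.

For $1\le i\le s/2$, let $k(i,I)\in\{1,\dots,t_I\}$ be congruent to $i$ modulo $t_I$. Let $V_{2i-1}$ and $V_{2i}$ consist, respectively, of all functions

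$$\sum_I\tau_I(3+t_I\eta_I)\phi_{I,k(i,I)}\quad\text{and}\quad\sum_I\tau_I(3-t_I\eta_I)\phi_{I,k(i,I)},\qquad\tau_I=\pm1 .$$

All amplitudes lie in $[2,4]$. In either class, estimate $\tau_I$ by the sign of the sample sum of $Y\phi_{I,k(i,I)}(X)$. If $N$ of the $l$ design points fall in $I$, the error probability is at most $e^{-2N}$, and $Ee^{-2N}\le e^{-l\mu_I/2}$. A wrong sign costs at most $64\mu_I$. The risk is thus at most $64\tilde r(l)$, which by (6) is the required curve.

*The lower bound.* Given any signs $\tau_{I,k}$, use $\tau_I=\tau_{I,k(i,I)}$ in $V_{2i-1}$ and the opposite signs in $V_{2i}$. On $I$, each $k$ is used by $s/(2t_I)$ pairs. So the average of the $s$ functions is

$$u_\tau=\sum_I\sum_{k\le t_I}\tau_{I,k}\,\eta_I\phi_{I,k}.$$

The functions $\eta_I\phi_{I,k}$ are orthogonal, with squared norms $\min\{\mu_I,1/n\}$. Changing one sign gives a K-L divergence of at most $2$ between the laws of the sample. Under independent uniform signs, the Bretagnolle-Huber inequality shows that any guess of one sign is wrong with probability at least $e^{-2}/4$.

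Apply this to the signs of the coefficients of an estimator. By Bessel's inequality, the minimax risk is at least

$$\frac{e^{-2}}4\sum_It_I\min\{\mu_I,1/n\}\ \ge\ \frac{e^{-2}}8\sum_I\min\Big\{\frac sn,\sqrt{\frac{\mu_I}n},\mu_I\Big\}.$$

For $0<\mu\le1/3$, comparison with integrals gives

$$\mu\sum_{l=1}^n\min\Big\{\frac sn,\frac1{\sqrt{nl}}\Big\}e^{-(l-1)\mu/2}\le e^{1/6}\min\Big\{\frac{2s}n,\sqrt{\frac{2\pi\mu}n},2\mu\Big\}.$$

Summing over $I$ shows that the minimax risk is at least a universal multiple of $\Psi_n(s,\tilde r)$. By (6), $\Psi_n(s,\tilde r)\ge\Psi_n(s,r)/5$. ∎

PROOF OF THEOREM 4: Let $Q$ select the given graph, procedures, types and lengths $T_i$, and feed the run at node $i$ with $v_i$. Under $\Pi'$ this selection has probability at least $\prod_i\pi_{j_i}/(4(T_i+2)^2i^{q_i})$.

Consider an inner node $i$, and let $Z$ be the vector of the functions $F_a$ of its parents. Given $\mathbf X$ and the earlier nodes, its run sees an i.i.d. sample with regression function $v_i$, whose design is the image of $P_*$ under $Z$. The type II curve applies to this design. So the run contributes at most $\frac12\sum_{l<T_i}r_i(l)$ to the divergence, by the chain rule as in Lemma 2(a), and $|||F_i-v_i(Z)|||^2\le r_i(T_i)$.

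At an input node the same divergence bound holds in expectation over $\mathbf X$, and $|||F_i-v_i|||^2\le r_i(T_i)$.

At inner nodes, the triangle and Jensen inequalities give

$$|||v_i(Z)-h_i|||\le\ell_i\sum_a|||F_a-h_a|||^{\gamma_i}.$$

By induction $|||F_i-h_i|||\le e_i$ for all $i$. Hence $|||F-u|||\le\|u-h_s\|+e_s$, and Lemma 1 gives the theorem. ∎

The first lemma is a version of the progressive mixture bound (Yang (2000), Juditsky, Rigollet and Tsybakov (2008)), with an exchangeable prior as in Catoni (2007).

LEMMA 1: *Suppose the prior $\Pi$ depends on $\mathbf X$ only through $X_1,\dots,X_m$ and $P_*$, and $|F|\le A$. For any distribution $Q$ depending only on $\mathbf X$, the estimator (2) satisfies*

$$E\|u-\hat u_n\|^2\le E\int\|F-u\|_*^2\,dQ+\frac Bn\,ED(Q\|\Pi).$$

PROOF OF LEMMA 1: Let $\bar F_t=\int F\,dw_t$. Exchanging $X_{t+1}$ and $X_{n+1}$ leaves $w_t$ unchanged and preserves the law of $(\mathbf X,Y_{m+1},\dots,Y_t)$. By convexity,

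$$E\|u-\hat u_n\|^2\le\frac1{n-m+1}\sum_{t=m}^nE(\bar F_t-u)^2(X_{t+1}).\tag{7}$$

Fix $t$, evaluate all functions at $X_{t+1}$, and put $g=F-\bar F_t$ and $z=-2\beta g(\bar F_t-u)$. Since $\beta(16A^2+2)=1$, we have $|z|\le1/2$ and $z^2\le(\beta-2\beta^2)g^2$. Taking the conditional expectation over $\varepsilon_{t+1}$ alone,

$$E_\varepsilon\exp\big(\beta(Y_{t+1}-\bar F_t)^2-\beta(Y_{t+1}-F)^2\big)\le e^{z-(\beta-2\beta^2)g^2}\le e^{z-z^2}\le1+z .$$

Moreover $\int z\,dw_t=0$. Let $N_t$ be the normalizing constant of $w_t$, so that $N_m=1$. Jensen's inequality gives

$$\beta E(Y_{t+1}-\bar F_t(X_{t+1}))^2\le-E\log(N_{t+1}/N_t).$$

Sum over $t$ and use the variational inequality

$$-\log N_{n+1}\le\beta\int\sum_{i=m+1}^{n+1}(Y_i-F(X_i))^2\,dQ+D(Q\|\Pi).$$

The errors are conditionally centered, so the cross terms vanish and the error variances cancel. The claim follows from (7), since $\beta(n-m+1)\ge n/B$. ∎

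LEMMA 2: *Let $(v,\delta,r)$ be a component on $\mathcal X$ and $k\ne0$ an integer. Suppose $\Sigma=\sum_{l=1}^L\kappa_l(k/\sqrt n)r(l-1)$ is finite, and put $r(L)=0$ if $L=\infty$. Define $G$ by (1) from a run of the component's type fed with $v$. Then:*

*(a) the K-L divergence, given $\mathbf X$, of this run of length $T$ from the corresponding run of Section 3.1 has expectation at most $n\Sigma/2$;*

*(b) on the support of $P_*$, $\bar v=E(G\mid\mathbf X)$ does not depend on $k$, and $|||\bar v-v|||^2\le r(L)$;*

*(c) $\ (k^2/n)\,|||G-v|||^2\le(k^2/n)\,r(L)+4\Sigma$.*

PROOF OF LEMMA 2: Continue the fed run up to $L$, independently of $T$. For both types,

$$|||f_l-v|||^2\le r(l),\qquad E(f_{l-1}-v)^2(X'_l)\le r(l-1).\tag{8}$$

For type I this holds because the function is evaluated at points of law $P$ that it has not used. For type II it holds conditionally on $\mathbf X$, with design $P_*$.

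The length and the design points have the same law in the two runs. By the chain rule and (8), the expected divergence is

$$\frac12\sum_{l=1}^Lp_l\,E(f_{l-1}-v)^2(X'_l)\le\frac12\sum_{l=1}^Lp_l\,r(l-1).$$

Since $p_l=n\kappa_l(k/\sqrt n)$, this proves (a).

Put $p_0=1$ and $\xi_l=\mathbf 1\{T\ge l\}/p_l$. Then $E\xi_l=1$ and $E\xi_l\xi_{l'}=1/p_{\min(l,l')}$. The increments $\xi_l-\xi_{l-1}$ are therefore centered and uncorrelated, with variances $1/p_l-1/p_{l-1}$. For finite $J\le L$, summation by parts gives

$$G_J:=f_0+\sum_{l=1}^J\xi_l(f_l-f_{l-1})=f_J+\sum_{l=1}^J(\xi_l-\xi_{l-1})(f_J-f_{l-1}).$$

Hence $E(G_J\mid\mathbf X)=E(f_J\mid\mathbf X)$. By (8) and the monotonicity of $r$,

$$|||G_J-v|||^2\le r(J)+4\sum_{l=1}^J\Big(\frac1{p_l}-\frac1{p_{l-1}}\Big)r(l-1).\tag{9}$$

The difference $1/p_l-1/p_{l-1}$ vanishes for $l\le k^2$ and is at most $1/(|k|\sqrt l)$ for $l>k^2$. Multiplied by $k^2/n$, it is at most $\kappa_l(k/\sqrt n)$. For type I we have $G=G_m$, so (b) and (c) follow.

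For type II, finiteness of $\Sigma$ forces $r(J)\to0$. Since $G_J=G$ once $J\ge T$, Fatou's lemma applied to (9) gives (c). The $G_J$ are bounded in $L_2$ by (9), so they also converge to $G$ in $L_1$. Therefore $\bar v=\lim_JE(f_J\mid\mathbf X)=v$, which gives (b). ∎
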